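# Mixing coordinates does not help: optimal partial measurements for smooth graph signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each vertex $t$ of a connected graph carries an unknown vector $x_t\in\mathbb R^n$. The vectors have small quadratic variation, and $m_t$ noisy linear measurements of $x_t$ may be taken. We ask how much is gained by measuring arbitrary linear combinations instead of single coordinates. On every graph, we show that reading single coordinates, with $1+\varepsilon$ times as many measurements in total, matches the minimax risk of the best design up to a factor depending only on $\varepsilon$. One such design works for all levels of smoothness and noise. For fixed $n$, no extra measurements are needed. Both risks are compared with an explicit quantity built from a scalar weighting of the vertices, which yields sharp rates for paths, grids and complete graphs. The conclusion fails for general quadratic smoothness classes. In multi-layer ranking, it implies that a fixed list of $(1+\varepsilon)n$ pairs of items suffices for near-optimal estimation.

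## 1 Introduction

We study the choice of measurements in the following model of Tyagi (2025). Let $G=([T],\mathcal E)$ be a connected graph with Laplacian $L$. We allow positive edge weights $g_{st}$. Unknown vectors $x_1,\dots,x_T\in\mathbb R^n$ are observed through
$$y_t=C_tx_t+\eta_t,\qquad C_t\in\mathbb R^{m_t\times n},$$
where the noise entries are independent $\mathcal N(0,\sigma^2)$. Stack the $x_t$ into $x\in\mathbb R^{nT}$, and put $C=\operatorname{diag}(C_1,\dots,C_T)$ and $\mathbf L=L\otimes I_n$. Smoothness means that
$$x^\top\mathbf Lx=\sum_{\{s,t\}\in\mathcal E}g_{st}\|x_s-x_t\|^2\le S_T.$$
A design $C$ is judged by its minimax risk
$$\mathcal R(C)=\inf_{\widehat x}\ \sup_{x^\top\mathbf Lx\le S_T}\mathbb E\|\widehat x-x\|^2 .$$
The corresponding mean squared error (MSE) is $\mathcal R(C)/T$.

Fix a budget $m=(m_1,\dots,m_T)$, some of whose entries may be zero. Let $\mathcal C(m)$ be the set of designs with $m_t$ rows at vertex $t$, each of norm at most one. A *coordinate design* is one whose rows are canonical basis vectors, with repetitions allowed. Our question is whether the best design in $\mathcal C(m)$ can be much better than every coordinate design. There are two reasons to ask.

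1. **Partial measurements.** The main theorem of Tyagi (2025) allows arbitrary $C_t$, but its leading example reads at most one coordinate per vertex. Mixing looks more powerful. Any $n$ generic rows determine a vector, whereas coordinates must be arranged so that all $n$ of them occur near every vertex.

2. **Multi-layer ranking.** In the second example of that paper, only differences of two coordinates can be observed. One would like to know what this restriction costs, and which pairs to compare in each layer.

### 1.1 Contributions of the paper

1. Theorem 1 gives a coordinate design with at most $(1+\varepsilon)\sum_tm_t$ rows whose risk is at most $c_\varepsilon$ times that of every design in $\mathcal C(m)$. The constant is independent of $G,T,n,m,S_T$ and $\sigma$. The same design nearly maximizes $\lambda_{\min}(\mu\mathbf L+C^\top C)$, the central quantity in Tyagi (2025), for all $\mu>0$ at once.

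2. We determine the optimal MSE on grids and complete graphs, including its dependence on $n$ and on the budget (Corollary 2).

3. We show that the Laplacian structure is essential. For other quadratic smoothness classes, one mixed measurement per vertex can beat nearly $n/2$ coordinates per vertex by an arbitrary factor (Proposition 3).

4. Theorem 2 extends the comparison to pairwise differences.

### 1.2 Related work

#### 1.2.1 Denoising and sampling on graphs

Sadhanala et al. (2016) give minimax rates on grids under full observation. Tyagi (2025) bounds the error of penalized least squares for a given $C$. For rank-deficient $C_t$ those bounds need a large Fiedler eigenvalue, and they are not accompanied by lower bounds. Chen et al. (2016) and Puy et al. (2018) choose vertices at which to sample scalar signals that are exactly or approximately bandlimited. Ikura et al. (2026) split a graph into several sampling sets under a subspace model.

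#### 1.2.2 Point values, frames and experimental design

Dolbeault et al. (2023) compare freely chosen point values with arbitrary linear functionals, in terms of tail sums of singular values. Here both designs are local, and each vertex has its own budget. Design under such partition constraints is studied by Brown et al. (2024), and is hard to approximate for general vectors (Bansal and Xu, 2026).

The closest antecedent of our construction is the repeated use of the Kadison–Singer theorem of Marcus et al. (2015), as in Freeman and Speegle (2019) and Jadbabaie et al. (2026). It splits a frame with leverage scores at most $1/r$ into $cr$ frames, for a small constant $c$. We use this halving scheme as one step. For Laplacians we reach $(1-\varepsilon)r$ parts, valid at all noise levels together. We also prove a converse that applies to arbitrary measurements.

#### 1.2.3 Ranking from pairwise comparisons

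For a single layer, Shah et al. (2016) show that expanders are optimal comparison graphs. Araya et al. (2023) and Tyagi (2025) treat several layers, with the comparison graphs given in advance.

### 1.3 Outline

Section 2 states the main result and its consequences. Section 3 treats ranking, and Section 4 proves Theorem 1. The remaining proofs are in the appendices.

## 2 Problem setup and main result

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. For symmetric $B$, let $N(B;\lambda)$ be the number of eigenvalues strictly below $\lambda$. Put $|m|=\sum_tm_t$. The symbols $c$, $\lesssim$ and $\asymp$ refer to universal constants, and subscripts show any further dependence. Constants may change between lines. Throughout, $S_T,\sigma>0$.

### 2.2 Problem setup and preliminaries

The risk of a design is determined, up to a constant, by the spectra of the matrices $\mathbf L+\tau C^\top C$.

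**Proposition 1.** *For every matrix $C$, we have $\rho(C)\lesssim\mathcal R(C)\le\rho(C)$, where*
$$\rho(C)=\inf_{\lambda>0}\frac1\lambda\Big\{S_T+\sigma^2\int_0^\infty N(\mathbf L+\tau C^\top C;\lambda)\,d\tau\Big\}.$$

This is a reformulation of the semidefinite description of minimax risk over ellipsoids (Juditsky and Nemirovski, 2018; Pathak et al., 2024). Appendix A gives a proof. The upper bound is attained by penalized least squares with a weighted data term.

For a nonzero vector $w\ge0$, the matrix $K=(L+\operatorname{diag}w)^{-1}$ satisfies
$$Kw=\mathbf 1,\qquad 0\le K_{st}\le K_{tt}. \tag{2.1}$$
The identity follows from $L\mathbf 1=0$, and the inequalities from the maximum principle. We choose $w$ to match the budget.

**Proposition 2 (Balanced weights).** *If $\max_tm_t<r<|m|$, there is a unique nonzero $w\ge0$ such that*
$$w_t\,[(L+\operatorname{diag}w)^{-1}]_{tt}=m_t/r\qquad\text{for all }t. \tag{2.2}$$

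The proof, in Appendix B, is the convex scaling argument of Barthe (1998). To interpret (2.2), run the random walk generated by $-L$ and kill it at rate $w_t$ at $t$. From $s$, it visits $t$ with probability $K_{st}/K_{tt}$. By (2.1), the vertices it visits have expected total budget exactly $r$, wherever it starts.

With these weights, define
$$A_\kappa=L+\operatorname{diag}\big(\min\{w_t,\kappa m_t\}\big),\qquad 
\Psi_r=\inf_{\lambda>0}\frac1\lambda\Big\{S_T+nr\sigma^2\int_0^\infty N(A_\kappa;\lambda)\,d\kappa\Big\}.$$
The matrices $A_\kappa$ are $T\times T$ and involve no design.

### 2.3 Main result

If $|m|<n$, some nonzero constant signal lies in the kernel of $C$ and the risk is infinite. We therefore assume $|m|\ge n$.

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $r=(1-\varepsilon/8)n$. Suppose $\max_tm_t<r$ and $|m|\ge n$. There is a coordinate design $C^\circ$, depending only on $G,n,m,\varepsilon$, with the following properties.*

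1. *It has at most $2m_t$ rows at each vertex $t$, and at most $(1+\varepsilon)|m|$ rows in total. If $\varepsilon\le2/n$, then $C^\circ\in\mathcal C(m)$.*

2. *For all $S_T,\sigma>0$ and all $C\in\mathcal C(m)$,*
$$c_\varepsilon^{-1}\,\mathcal R(C^\circ)\ \le\ \Psi_r\ \lesssim\ \varepsilon^{-4}\,\mathcal R(C).$$

3. *For all $\mu>0$ and all $C\in\mathcal C(m)$,*
$$\varepsilon^2\lambda_{\min}(\mu\mathbf L+C^\top C)\ \lesssim\ \mu\lambda_{\min}(A_{1/(r\mu)})\ \le\ c_\varepsilon\lambda_{\min}(\mu\mathbf L+C^{\circ\top}C^\circ).$$

Taking $\varepsilon=2/n$ covers the asymptotic setting of Tyagi (2025), where $n$ is fixed and $T\to\infty$.

**Corollary 1 (Equal budgets).** *Suppose $n\ge2$ and $m_t<n$ for all $t$. Some coordinate design in $\mathcal C(m)$ has risk at most $c_n\inf_{C\in\mathcal C(m)}\mathcal R(C)$. Thus, for fixed $n$, mixing never improves the rate of the MSE along any sequence of graphs.*

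On the following graphs, equal budgets suffice with constants independent of $n$. The proof is in Appendix C.

**Corollary 2 (Complete graphs and grids).** *Let $m_t=m_0\le n/2$ for all $t$, with $m_0T\ge4n$. Put $v=n^2\sigma^2/m_0$ and $\mathrm{MSE}^*=T^{-1}\inf_{C\in\mathcal C(m)}\mathcal R(C)$.*

1. *For the unweighted complete graph,*
$$\mathrm{MSE}^*\asymp\frac{nS_T}{m_0T^2}+\frac vT.$$

2. *For the unweighted $d$-dimensional cubic grid of side at least $3$,*
$$\mathrm{MSE}^*\asymp_d\ a_d\Big(\frac n{m_0}\Big)\frac{S_T}T+v^{\frac2{d+2}}\Big(\frac{S_T}T\Big)^{\frac d{d+2}}+\frac vT,$$
*where $a_1(u)=u^2$, $a_2(u)=u\log u$, and $a_d(u)=u$ for $d\ge3$.*

*Both rates are attained by coordinate designs in $\mathcal C(m)$.*

For example, fix $n$ and $\sigma$ and take one measurement per vertex of a path. Then the MSE can be made to vanish exactly when $S_T=o(T)$.

Theorem 1 is not a general fact about ellipsoids, as the next result shows. Its proof is in Appendix D.

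**Proposition 3.** *Let $1\le k<n/2$ and $M>0$. There exist $T,S_T,\sigma$ and a positive definite matrix in place of $L$ with the following property. Every coordinate design with at most $k$ rows per vertex has risk at least $M$ times that of a certain design with at most one unit row per vertex.*

**Remark 1 (What is not proved).** Our bound on $c_\varepsilon$ is exponential in a power of $1/\varepsilon$. We do not know whether the constant in Corollary 1 can be made independent of $n$ on all graphs.

## 3 Multi-layer translation synchronization

Now let $x_t$ list the strengths of $n$ items in layer $t$, with $\mathbf 1^\top x_t=0$. Write $\mathcal R_0(C)$ for the minimax risk over such centered smooth signals. A *comparison design* has rows of the form $(e_i-e_j)^\top$, with repetitions allowed. These rows have norm $\sqrt2$, so we allow competitors the same norm.

**Theorem 2.** *Let $\varepsilon\in(0,1]$ and $n\ge3$. There is a graph $G_0$ on the items, with at most $(1+\varepsilon)(n-1)$ edges, for which the following holds. Let $G$ be any connected graph, and suppose $\max_tm_t<(1-\varepsilon/8)(n-1)$ and $|m|\ge n-1$. Then some comparison design $C^\circ$, using only edges of $G_0$, satisfies*
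$$\mathcal R_0(C^\circ)\le c_\varepsilon\,\mathcal R_0(\sqrt2\,C)\qquad\text{for all }C\in\mathcal C(m)\text{ and }S_T,\sigma>0.$$
*It makes at most $4m_t$ comparisons in layer $t$, and at most $(1+\varepsilon)^2|m|$ in total.*

The competitors include all sequences of comparison graphs with at most $m_t$ edges in layer $t$. The proof is in Appendix E.

## 4 Proof of Theorem 1

Section 4.1 shows that every design inherits the small eigenvalues of $A_\kappa$. Section 4.2 states a partition lemma and deduces the theorem. Sections 4.3–4.5 prove that lemma.

### 4.1 Small eigenvalues of an arbitrary design

**Lemma 1.** *Let $w$ solve (2.2) with $r<n$, and put $\alpha=1-r/n$. For all $C\in\mathcal C(m)$ and $\kappa,\lambda>0$,*
$$N\big(\mathbf L+r\kappa C^\top C;\,2\lambda/\alpha^2\big)\ \ge\ \tfrac12\alpha^2n\,N(A_\kappa;\lambda).$$

*Proof.* Put $u_t=\min\{w_t,\kappa m_t\}$, $A=A_\kappa$ and $K=A^{-1}$. Since $u\le w$, equation (2.2) gives
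$$m_t\min\{1/K_{tt},\,r\kappa\}\le ru_t. \tag{4.1}$$
For a block-diagonal matrix $V=\operatorname{diag}(V_t)\succeq0$, define
$$\mathbf K=(A\otimes I_n+V)^{-1},\qquad H_s=\sum_tu_t\mathbf K_{st}\in\mathbb R^{n\times n},$$
where $\mathbf K_{st}$ denotes a block. We will multiply eigenvectors of $A$ by the matrices $H_s$ to obtain test vectors.

*Step 1: comparison with the scalar problem.* Clearly $0\prec\mathbf K_{tt}\preceq K_{tt}I$. Fix $t$ and put $B_s=\mathbf K_{st}\mathbf K_{tt}^{-1}$. For $s\ne t$,
$$(A_{ss}I+V_s)B_s=\sum_{s'}g_{ss'}B_{s'}.$$
As in Kato's inequality, the numbers $b_s=\|B_s\|$ therefore satisfy $(Ab)_s\le0$ for $s\neq t$, and $b_t=1$. The vector $(K_{st}/K_{tt})_s$ satisfies the same relations with equality. The maximum principle gives $b_s\le K_{st}/K_{tt}$. Together with (2.1), this yields, for $v\in\mathbb R^n$,
$$\|\mathbf K_{st}v\|\le\frac{K_{st}}{K_{tt}}\|\mathbf K_{tt}v\|,\qquad 
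\|H_t^\top v\|\le\frac{\|\mathbf K_{tt}v\|}{K_{tt}}\le\|v\|. \tag{4.2}$$

*Step 2: the effect of one measurement.* Add $vv^\top$ to $V_t$, and write $\theta=v^\top\mathbf K_{tt}v$. By the Sherman–Morrison formula, $\operatorname{Tr}H_s$ decreases by
$$\frac{\langle H_t^\top v,\mathbf K_{st}v\rangle}{1+\theta}
\le\frac{K_{st}}{K_{tt}^2}\,\frac{\|\mathbf K_{tt}v\|^2}{1+\theta}
\le\frac{K_{st}}{K_{tt}}\,\frac\theta{1+\theta}
\le K_{st}\min\{1/K_{tt},\|v\|^2\}.$$
When $V=0$, we have $H_s=I$. Add the rows of $\sqrt{r\kappa}\,C$ one at a time, arriving at $V=r\kappa C^\top C$. By (4.1) and (2.1),
$$\operatorname{Tr}H_s\ge n-r\sum_tK_{st}u_t=\alpha n,\qquad\text{so}\qquad\|H_s\|_F^2\ge\alpha^2n. \tag{4.3}$$

*Step 3: test vectors.* Keep this $V$ and put $B=\mathbf L+V$. The definition of $H$ says that
$$\sum_sg_{st}(H_t-H_s)+V_tH_t=u_t(I-H_t).$$
For $f\in\mathbb R^T$, let $Z_f$ be the $nT\times n$ matrix with blocks $f_tH_t$. On each edge,
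$$\|f_sH_s-f_tH_t\|_F^2=\langle H_s,H_t\rangle(f_s-f_t)^2+f_s^2\langle H_s,H_s-H_t\rangle+f_t^2\langle H_t,H_t-H_s\rangle.$$
Summing over edges and using $\|H_t\|\le1$, we obtain
$$\operatorname{Tr}(Z_f^\top BZ_f)=\sum_{\{s,t\}\in\mathcal E}g_{st}\langle H_s,H_t\rangle(f_s-f_t)^2+\sum_tu_tf_t^2\langle H_t,I-H_t\rangle\le n\,f^\top Af.$$

Let the columns of $F$ be orthonormal eigenvectors for the $\nu=N(A;\lambda)$ eigenvalues below $\lambda$. Put $Z=\operatorname{diag}(H_t)(F\otimes I_n)$. By (4.2), (4.3) and the last display,
$$\|Z\|\le1,\qquad\|Z\|_F^2\ge\alpha^2n\nu,\qquad\operatorname{Tr}(Z^\top BZ)\le n\nu\lambda.$$
Let $\Pi$ be the spectral projection of $B$ onto eigenvalues below $2\lambda/\alpha^2$. Then $I\preceq\Pi+\alpha^2B/(2\lambda)$. Hence $\alpha^2n\nu\le\operatorname{rank}\Pi+\alpha^2n\nu/2$. ∎

### 4.2 Constructing the coordinate design

A *slot system* is a finite nonempty set $\mathcal I$ in which each slot $a$ has a location $t(a)\in[T]$ and a weight $\omega_a>0$. Define
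$$(Ef)_a=f_{t(a)},\qquad\Omega=\operatorname{diag}\omega,\qquad W=E^\top\Omega E,\qquad K=(L+W)^{-1}.$$
The *leverage* of $a$ is $\omega_aK_{t(a)t(a)}$. For $z\in\mathbb R^{\mathcal I}$, put
$$\|z\|_\omega^2=\sum_a\omega_az_a^2,\qquad|z|_\kappa^2=\sum_a\min\{\omega_a,\kappa\}z_a^2.$$

**Lemma 2.** *Let $\varepsilon\in(0,1]$ and $r\ge1$, and suppose all leverages are at most $1/r$. For every integer $1\le k\le(1-\varepsilon)r+\frac12$, there is a partition $\mathcal I_1,\dots,\mathcal I_k$ of $\mathcal I$ such that*
$$|Ef|_\kappa^2\le c_\varepsilon\Big(f^\top Lf+r\kappa\sum_{a\in\mathcal I_i}f_{t(a)}^2\Big)\qquad\text{for all }i,\ f\in\mathbb R^T,\ \kappa>0.$$

*Proof of Theorem 1.* Place $m_t$ slots of weight $w_t/m_t$ at each vertex with $m_t>0$. All leverages equal $1/r$, and $f^\top A_\kappa f=f^\top Lf+|Ef|_\kappa^2$. Apply Lemma 2 with $\varepsilon/8$ and
$$k=\lfloor(1-\varepsilon/4)n+\tfrac12\rfloor.$$
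If $\varepsilon n\le2$, then $k=n$. Otherwise $(1-\varepsilon/2)n\le k\le n$.

For $i\le k$, read coordinate $i$ at the slots of $\mathcal I_i$. For the other $n-k\le k$ coordinates, use the $n-k$ smallest classes a second time. Each slot is used at most twice, and the number of rows is at most $(n/k)|m|\le(1+\varepsilon)|m|$. This proves part 1.

Summing Lemma 2 over the coordinates gives
$$A_\kappa\otimes I_n\preceq c_\varepsilon(\mathbf L+r\kappa C^{\circ\top}C^\circ)\qquad\text{for all }\kappa>0. \tag{4.4}$$
Thus $N(\mathbf L+r\kappa C^{\circ\top}C^\circ;\lambda/c_\varepsilon)\le nN(A_\kappa;\lambda)$. Substitute $\tau=r\kappa$ in the definition of $\rho$. This inequality and Lemma 1 give, respectively,
$$\rho(C^\circ)\le c_\varepsilon\Psi_r,\qquad\rho(C)\ge\tfrac14(1-r/n)^4\,\Psi_r. \tag{4.5}$$
Part 2 follows from Proposition 1.

For part 3, take $\kappa=1/(r\mu)$. The right inequality follows from (4.4). The left one follows from Lemma 1 on letting $\lambda\downarrow\lambda_{\min}(A_\kappa)$. ∎

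We prove Lemma 2 in two stages, using the following published results.

**Fact A** (Kyng et al., 2020, Corollary 1.6). For any finite family of vectors $u_a$, there are signs $\xi_a$ with
$$\Big\|\sum_a\xi_au_au_a^\top\Big\|\le4\Big\|\sum_a\|u_a\|^2u_au_a^\top\Big\|^{1/2}.$$

**Fact B** (Harvey, 2015, Theorem 2). Let $V$ have entries in $[-1,1]$, and let all its rows and columns have $\ell_1$ norm at most $D$, where $D\ge4$. Then some sign vector $\xi$ satisfies $\|V\xi\|_\infty\lesssim\sqrt{D\log D}$.

Both stages use the matrix $P=EKE^\top\Omega$. Suppose all leverages are at most $p$. By (2.1), $P$ is stochastic, its entries are at most $p$, and $\omega_aP_{ab}=\omega_bP_{ba}$. The symmetric matrix $\Lambda=\Omega(I-P)$ satisfies
$$z^\top\Lambda z=\frac12\sum_{a,b}\omega_aP_{ab}(z_a-z_b)^2=\min_f\big\{f^\top Lf+\|z-Ef\|_\omega^2\big\}, \tag{4.6}$$
where the minimizer is $f=KE^\top\Omega z$. In particular, $0\preceq\Lambda\preceq\Omega$.

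### 4.3 A coarse partition for all noise levels

**Lemma 3.** *Suppose all leverages are at most $p$. Let $q=2^j$ satisfy $\delta:=140\sqrt{pq}\le1/4$. There is a partition of $\mathcal I$ into $q$ classes such that each class $\mathcal J$, with coordinate projection $1_{\mathcal J}$, satisfies:*

1. $L+qE^\top\Omega1_{\mathcal J}E\succeq(1-\delta)(L+W)$;
2. $|Ef|_\kappa^2\le50\big(f^\top Lf+q\,|1_{\mathcal J}Ef|_\kappa^2\big)$ *for all $f$ and all $\kappa>0$.*

*Proof.* Two norms suffice to control all $\kappa$. Suppose a matrix $B$ has operator norm at most $b$ for both $\|\cdot\|$ and $\|\cdot\|_\omega$. Split $z=z'+z''$, where $z'$ retains the entries with $\omega_a\le\kappa$. Then
$$|Bz|_\kappa\le\|Bz'\|_\omega+\sqrt\kappa\,\|Bz''\|\le\sqrt2\,b\,|z|_\kappa. \tag{4.7}$$
We construct a smoothing matrix that behaves well in both norms.

*Step 1: two contractions.* Define
$$X=2\int_0^\infty e^{-s\Omega}\Lambda e^{-s\Lambda}\,ds,\qquad 
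\mathcal T(B)=2\int_0^\infty\Omega^{1/2}e^{-s\Omega}Be^{-s\Lambda}\Lambda^{1/2}\,ds.$$
For any $Y\succeq0$, we have $2\int_0^\infty\|Y^{1/2}e^{-sY}v\|^2ds\le\|v\|^2$. Cauchy–Schwarz therefore gives $\|\mathcal T(B)\|\le\|B\|$. Since $X=\mathcal T(\Omega^{-1/2}\Lambda^{1/2})$ and $\Omega^{1/2}X=\mathcal T(I)\Lambda^{1/2}$,
$$\|X\|\le1,\qquad\|Xz\|_\omega^2\le z^\top\Lambda z.$$
Put $\widetilde X=\Omega^{1/2}X\Omega^{-1/2}$ and $Z=\Omega^{1/2}XE(L^\dagger)^{1/2}$. Apply the second bound and (4.6) to $z=E(L^\dagger)^{1/2}u+\Omega^{-1/2}v$. This gives $\|Zu+\widetilde Xv\|^2\le\|u\|^2+\|v\|^2$, so the block matrix $[Z,\widetilde X]$ is a contraction. Since $X\mathbf 1=0$, we also have $\Omega^{1/2}XEf=ZL^{1/2}f$.

*Step 2: the diagonal.* Fix $a$ and put $Y=\Lambda/\omega_a$. Integration gives $X_{aa}=[2Y(I+Y)^{-1}]_{aa}$. Moreover $(Y-I)e_a=-P^\top e_a$, a vector of squared norm at most $p$. For $y\ge0$,
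$$\frac{2y}{1+y}\ge1+\frac{y-1}2-\frac{(y-1)^2}2.$$
Hence $\widetilde X_{aa}=X_{aa}\ge1-p$.

Put $\Theta=I-X$ and $\widetilde\Theta=I-\widetilde X$. Since $X$ and $\widetilde X$ are contractions, row $a$ and column $a$ of $\Theta$ and of $\widetilde\Theta$ have squared norm at most $2-2X_{aa}\le2p$. Row $a$ of $Z$ has squared norm at most $1-\widetilde X_{aa}^2\le2p$.

*Step 3: halving.* Let $u_a^\top$ be the rows of
$$U=\big[\Omega^{1/2}EK^{1/2},\ \Theta,\ \Theta^\top,\ \widetilde\Theta,\ \widetilde\Theta^\top,\ Z\big].$$
Then $\|u_a\|^2\le11p$ and $\|U\|^2\le18$. Split every class in two by Fact A, for $j$ rounds. To a class at level $l$ associate the matrix $2^l\sum u_au_a^\top$, summed over the class. If this has norm at most $19$, the matrix of either child differs from it by at most $4\sqrt{209p\,2^l}$. These errors sum to at most $\delta$, so the bound $19$ persists by induction. Thus every final class satisfies
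$$\|U^\top\Xi U\|\le\delta,\qquad\text{where }\Xi=q1_{\mathcal J}-I.$$
The first diagonal block gives part 1.

*Step 4: reconstruction.* For $z=Ef$, the relation $X+\Theta=I$ gives
$$z=q\Theta1_{\mathcal J}z+Xz-\Theta\Xi Xz-\Theta\Xi\Theta z.$$
The other blocks of $U^\top\Xi U$ control these terms.

- We have $\|\Theta(I+\Xi)\Theta^\top\|\le5$, and likewise for $\widetilde\Theta$. So $q\Theta1_{\mathcal J}$ has norm at most $\sqrt{5q}$ in both norms.
- We have $\|Z\|\le1$ and $\|\widetilde\Theta\Xi Z\|\le\delta$. So $\|Xz-\Theta\Xi Xz\|_\omega\le(1+\delta)\sqrt{f^\top Lf}$.
- The matrix $\Theta\Xi\Theta$ has norm at most $\delta$ in both norms.

By (4.7),
$$(1-\sqrt2\,\delta)|z|_\kappa\le\sqrt{10q}\,|1_{\mathcal J}z|_\kappa+(1+\delta)\sqrt{f^\top Lf}.$$
Squaring and using $\delta\le1/4$ proves part 2. ∎

### 4.4 A fine partition

Lemma 3 loses a large constant factor in the number of classes. The next lemma recovers that factor, using the positivity of $P$.

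**Lemma 4.** *Let $k\ge1$ be an integer, and suppose all leverages are at most $1/(k-\frac12)$. There is a partition $\mathcal I_1,\dots,\mathcal I_k$ such that*
$$|Ef|_\kappa^2\le c_k\Big(f^\top Lf+\kappa\sum_{a\in\mathcal I_i}f_{t(a)}^2\Big)\qquad\text{for all }i,\ f,\ \kappa>0.$$

*Proof.* The case $k=1$ is trivial. Let $k\ge2$, $\gamma=1/(4k^2)$ and $z=Ef$.

*Step 1: a chain with bounded column sums.* We construct a stochastic matrix $Q$ such that

- (a) $\sum_aQ_{ab}\le2$ and $\sum_a\omega_aQ_{ab}\le2\omega_b$ for every $b$;
- (b) $\sum_{a,b}\omega_aQ_{ab}(z_a-z_b)^2\le8f^\top Lf$;
- (c) $\sum_{b\notin B}Q_{ab}\ge\gamma$ for every $a$ and every set $B$ with $|B|<k$.

For each slot $u$, take a copy of the real line. Its interval $[-1,0)$ is owned by $u$. Starting at $0$, lay consecutive intervals $I_{au}$ of length $P_{au}$, owned by $a$, in order of nonincreasing $\omega_a$. To move from $a$, choose a uniform point of $\bigcup_uI_{au}$, which has length one. Shift it left by an independent uniform amount in $[0,1]$, and move to the owner of the resulting point.

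Summed over starting slots, the landing density is at most one. Each slot owns total length two, which gives the first part of (a). A move from $a$ can land in $I_{bu}$ only if $\omega_a\le\omega_b$. So the $\omega$-weighted mass landing in $I_{bu}$ is at most $\omega_bP_{bu}$. The weighted mass landing in the negative interval of $b$ is at most $\sum_a\omega_aP_{ab}=\omega_b$. This completes (a).

For a move along line $u$, use $(z_a-z_b)^2\le2(z_a-z_u)^2+2(z_u-z_b)^2$. The last term vanishes on the negative interval. The landing bound shows that the sum in (b) is at most $4\sum_{a,u}\omega_aP_{au}(z_a-z_u)^2$. Now (b) follows from (4.6).

Any $k-1$ entries of $P$ sum to at most $1-1/(2k)$. So the chosen line has $u\notin B$ with probability at least $1/(2k)$. On such a line, $B$ owns length at most $1-1/(2k)$. This proves (c).

*Step 2: a sparse digraph.* Let $\zeta\in(0,1/2)$ be chosen below, depending only on $k$. Call an entry of $Q$ *light* if it is below $\zeta$, and *heavy* otherwise. Call a slot *diffuse* if the light entries in its row sum to at least $\gamma/2$.

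For non-diffuse $a$, assign the value $\min\{1,2kQ_{ab}/\gamma\}$ to each heavy entry of row $a$. These values sum to at least $k$. Indeed, either $k$ of them equal one, or (c) shows that the other heavy entries have mass at least $\gamma/2$. By (a), the values in any column sum to at most $\Delta=16k^3$. Integrality of flows now gives a digraph of heavy arcs, with loops allowed, in which:

- each non-diffuse slot has exactly $k$ distinct out-neighbors;
- diffuse slots have no out-neighbors;
- all in-degrees are at most $\Delta$.

Importantly, $\Delta$ does not depend on $\zeta$.

Choose one *root* in each strongly connected component that has no outgoing arcs. Each diffuse slot forms such a component by itself. The *depth* of a slot is its directed distance to the set of roots. Give each non-root a *parent*, namely an out-neighbor of depth one less. Following parents assigns a root to every slot.

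*Step 3: coloring the non-diffuse slots.* For each non-diffuse root, give its $k$ out-neighbors the $k$ different colors. Call these slots *special*. They lie in the root's component, so no conflicts arise. Color all other non-diffuse slots by depth modulo $k$.

Put $h=k(k+1)$. Call a slot *pending* if its root is diffuse and its depth is less than $h$. We claim that every non-pending slot reaches every color within $h$ arcs. If its depth is less than $h$, it reaches the special slots of its root. Otherwise, split the first $h$ slots of its parent path into $k+1$ consecutive runs of length $k$. The path contains at most $k$ special slots, since it cannot leave a root's component after entering it. Some run therefore has no special slot, and this run contains every color.

*Step 4: coloring the diffuse slots.* Each diffuse slot is the root of at most $\Delta^h$ pending slots. For diffuse $a$ and $d$, let $V_{ad}$ be the sum of the light entries $Q_{ab}$ over pending $b$ with root $d$. The matrix $V$ has entries at most $\Delta^h\zeta$, row sums at most one, and column sums at most $2\Delta^h$.

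Apply Fact B to $V/(\Delta^h\zeta)$ with $D=2/\zeta$. It shows that any set of columns of $V$ can be split in two so that, in every row, the two sums differ by at most
$$c\,\Delta^h\sqrt{\zeta\log(2/\zeta)}.$$
Choose $\zeta$ to make this at most $\gamma/(16k)$. After $\lceil\log_2k\rceil$ rounds there are between $k$ and $2k$ parts. In row $a$, each part has mass at least
$$\frac1{2k}\sum_dV_{ad}-\frac\gamma{16k}.$$
Color the diffuse slots so that every color receives a whole part. Let $\mathcal I_i$ be the set of all slots of color $i$.

A diffuse slot either sends mass at least $\gamma/4$ to non-pending slots, or has row sum at least $\gamma/4$ in $V$. In the second case, each color has mass at least $\gamma/(16k)$ in that row. Every pending slot reaches its diffuse root in fewer than $h$ heavy arcs. Hence, from any slot, the chain $Q$ visits any given color within $2h$ steps with probability at least $c_0=\zeta^{2h}\gamma/(16k)$.

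*Step 5: the inequality.* Put $\overline Q=\sum_{j=0}^{2h}Q^j$. Since $\sum_{b\in\mathcal I_i}\overline Q_{ab}\ge c_0$ for every $a$,
$$c_0|z|_\kappa^2\le2\sum_{a,b}\omega_a\overline Q_{ab}(z_a-z_b)^2+2\kappa\sum_{b\in\mathcal I_i}z_b^2\sum_a\overline Q_{ab}.$$
By (a), the column sums of $\overline Q$ are at most $2^{2h+1}$, and $\omega^\top Q^l\le2^l\omega^\top$ entrywise. Cauchy–Schwarz along a trajectory and (b) then give
$$\sum_{a,b}\omega_a(Q^j)_{ab}(z_a-z_b)^2\le j\sum_{l<j}2^l\cdot8f^\top Lf.$$
All these constants depend only on $k$. ∎

### 4.5 Proof of Lemma 2

Put $k_0=\lceil(560/\varepsilon)^2\rceil$. If $r<2k_0$, apply Lemma 4 directly, noting that $k\le r+\frac12$ and $k\le2k_0$.

Otherwise, choose a power of two $q$ with $k_0\le r/q<2k_0$. Lemma 3 applies with $p=1/r$ and $\delta\le\varepsilon/4$. Regard each resulting class $\mathcal J$ as a slot system with weights $q\omega_a$. By part 1 of Lemma 3, it is nonempty and its leverages are at most $q/((1-\varepsilon/4)r)$. Lemma 4 splits it into
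$$k'=\lfloor(1-\varepsilon/4)r/q\rfloor\le2k_0$$
classes. Using $q\kappa$ in place of $\kappa$, each such class $\mathcal J'$ satisfies
$$q\,|1_{\mathcal J}Ef|_\kappa^2\le c_{k'}\Big(f^\top Lf+q\kappa\sum_{a\in\mathcal J'}f_{t(a)}^2\Big).$$
Part 2 of Lemma 3 and $q\le r$ give the required inequality. There are $qk'\ge(1-\varepsilon/2)r\ge k$ classes in all, and merging surplus classes preserves the inequality. ∎

## Appendix A. Proof of Proposition 1

Consider the dual semidefinite programs
$$\rho_1=\inf\{\beta S_T+\sigma^2\operatorname{Tr}Y:\ \beta>0,\ Y\succeq0,\ \beta\mathbf L+C^\top YC\succeq I\},$$
$$\rho_2=\sup\{\operatorname{Tr}\Sigma:\ \Sigma\succeq0,\ \operatorname{Tr}(\mathbf L\Sigma)\le S_T,\ C\Sigma C^\top\preceq\sigma^2I\}.$$
The second is strictly feasible, so $\rho_1=\rho_2$, possibly both infinite.

*The identity $\rho_1=\rho(C)$.* Fix $\beta=1/\lambda$, put $F=I-\beta\mathbf L$, and let $n_+$ count positive eigenvalues. After the substitution $\tau=\lambda u$, it suffices to show that the infimum of $\operatorname{Tr}Y$ over feasible $Y$ is
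$$\int_0^\infty n_+(F-uC^\top C)\,du.$$
If $Y$ is feasible, the integrand is at most $n_+(Y-uI)$, which integrates to $\operatorname{Tr}Y$.

Conversely, suppose the integral is finite. Then $F\preceq u_0C^\top C$ for some $u_0$. For $y$ in the range of $C$, the quadratic $x^\top Fx$ is bounded above on $\{Cx=y\}$. It therefore has a maximizer $x(y)$ of minimum norm, which is linear in $y$. Write the maximum as $y^\top Y_0y$, with $Y_0$ symmetric and zero on the orthogonal complement of the range. The positive part of $Y_0$ is feasible. The injective map $y\mapsto x(y)$ shows that $n_+(Y_0-uI)\le n_+(F-uC^\top C)$ for $u>0$. Integrating proves the claim.

*Upper bound.* For feasible $(\beta,Y)$, let $\widehat x$ minimize $\beta z^\top\mathbf Lz+\|Y^{1/2}(y-Cz)\|^2$ over $z$. Let $B$ stack $\sqrt\beta\,\mathbf L^{1/2}$ above $Y^{1/2}C$. Then $B^\top B\succeq I$ and
$$\widehat x-x=B^\dagger\begin{pmatrix}-\sqrt\beta\,\mathbf L^{1/2}x\\ Y^{1/2}\eta\end{pmatrix}.$$
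Thus $\mathbb E\|\widehat x-x\|^2\le\beta S_T+\sigma^2\operatorname{Tr}Y$.

*Lower bound.* For feasible $\Sigma$, draw $x\sim\mathcal N(0,\Sigma/24)$. By Markov's inequality, smoothness fails with probability at most $1/24$. Since $C\Sigma C^\top\preceq\sigma^2I$, the posterior covariance dominates $\Sigma/48$.

Any Gaussian vector $v$, centered or not, satisfies $\mathbb E\|v\|^4\le3(\mathbb E\|v\|^2)^2$. Apply the Paley–Zygmund inequality conditionally on $y$. For any estimator, it gives $\|\widehat x-x\|^2\ge\operatorname{Tr}\Sigma/96$ with probability at least $1/12$. With probability at least $1/24$, this happens while $x$ is smooth. Hence $\mathcal R(C)\ge\rho_2/2304$. ∎

## Appendix B. Proof of Proposition 2

Equation (2.2) forces the support of $w$ to be $V_+=\{t:m_t>0\}$. On this set, write $w_t=e^{\theta_t}$ and $p_t=m_t/r$. Expanding the determinant gives
$$\det(L+\operatorname{diag}w)=\sum_{\emptyset\ne U\subseteq V_+}\det(L_{U^c,U^c})\,e^{\langle\mathbf 1_U,\theta\rangle}.$$
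All coefficients are positive because $G$ is connected. The exponents $\mathbf 1_U$ have convex hull $\{v\in[0,1]^{V_+}:\sum_tv_t\ge1\}$, and $p$ lies in its interior. Hence $\log\det(L+\operatorname{diag}w)-\langle p,\theta\rangle$ is strictly convex in $\theta$ and tends to infinity with $\|\theta\|$. Its unique critical point is characterized by (2.2). ∎

## Appendix C. Proof of Corollary 2

Lemma 1 with $r=3n/4$ gives $\mathcal R(C)\gtrsim\Psi_{3n/4}$ for all $C\in\mathcal C(m)$, as in (4.5). Lemma 2 with $r=2n$, $\varepsilon=1/2$ and $k=n$ gives a coordinate design in $\mathcal C(m)$ with risk $\lesssim\Psi_{2n}$. It remains to evaluate $\Psi_r$ at these two values. For both, $p=m_0/r$ satisfies $2/T\le p\le2/3$.

Suppose $G$ is vertex-transitive, with Laplacian eigenvalues $\lambda_j$. By uniqueness, all weights equal a single number $w$, and $T^{-1}\sum_jw/(w+\lambda_j)=p$. Consequently $w\le2\max_j\lambda_j$, and
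$$\phi(w):=\frac1T\sum_{\lambda_j>0}\frac w{w+\lambda_j}\in[p/2,p].$$
The integral defining $\Psi_r$ is infinite for $\lambda>w$. For $\lambda\le w$, it equals $m_0^{-1}\sum_j(\lambda-\lambda_j)_+$. Thus
$$\Psi_r\asymp\inf_{0<\lambda\le w}\Big\{\frac{S_T}\lambda+v\sum_j\Big(1-\frac{\lambda_j}\lambda\Big)_+\Big\}.$$

For the complete graph, the nonzero eigenvalues equal $T$, so $w\asymp pT$. The infimum is at least $S_T/w+v$, and $\lambda=\min\{w,T\}$ attains this order. This proves part 1.

Next take the $d$-dimensional torus of side $\ell$, and let constants depend on $d$. Its eigenvalues are comparable to $\|\xi\|^2/\ell^2$, for $\xi\in\mathbb Z^d\cap(-\ell/2,\ell/2]^d$. Summing over dyadic shells gives, for $w\le8d$,
$$\phi(w)\asymp\begin{cases}\min\{\sqrt w,\,wT\},&d=1,\\ w\log(2+\min\{1/w,T\}),&d=2,\\ w,&d\ge3.\end{cases}$$
Since $pT\ge2$, it follows that $1/w\asymp a_d(n/m_0)$. Also $\sum_j(1-\lambda_j/\lambda)_+\asymp1+T\lambda^{d/2}$ for $\lambda\le8d$. Optimizing over $\lambda\le w$ gives the stated rate on the torus.

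Finally, the grid Laplacian is dominated by the torus Laplacian. Conversely, traverse a path through its odd vertices in increasing order and then its even vertices in decreasing order. The resulting cycle has Laplacian at most four times that of the path. Doing this in each direction shows that the grid's smoothness class lies in a torus class with $4S_T$ in place of $S_T$. The rates therefore agree. ∎

## Appendix D. Proof of Proposition 3

Put $D=n(n+1)/2$ and use vertices $0,1,\dots,nD$. Choose generic unit vectors $v_1,\dots,v_{nD}\in\mathbb R^n$, so that any $D$ of the matrices $v_tv_t^\top$ form a basis of the symmetric matrices. For $\Gamma>0$, replace $f^\top Lf$ by the positive definite form
$$\sum_{t\ge1}f_t^2+\|F(f)\|_F^2,\qquad F(f)=f_0I_n-\Gamma\sum_{t\ge1}f_tv_tv_t^\top.$$
Take $S_T=1$ and $\sigma^2=1/(\Gamma^2nD)$.

Measure $v_t^\top x_t$ at each $t\ge1$. If $f^i$ denotes coordinate $i$ of the signal, then
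$$x_0-\Gamma\sum_{t\ge1}v_tv_t^\top x_t=\sum_iF(f^i)e_i.$$
By Cauchy–Schwarz, the estimator with $\widehat x_0=\Gamma\sum_tv_ty_t$ and $\widehat x_t=0$ for $t\ge1$ has risk at most $n+1$.

Now take a coordinate design with at most $k$ rows per vertex. At least $n-k$ coordinates are unread at vertex $0$. One of them, say $i$, is read at no more than $knD/(n-k)\le(n-1)D$ other vertices. So it is unread on a set $B\subseteq[nD]$ of size $D$.

Write $I_n=\sum_{t\in B}a_tv_tv_t^\top$. Set $f_0=\Gamma/\|a\|$ and $f_t=a_t/\|a\|$ on $B$, with $f=0$ elsewhere. The signals $\pm f\otimes e_i$ are smooth and indistinguishable, so the risk is at least $\Gamma^2/\|a\|^2$. There are finitely many sets $B$, and $a$ does not depend on $\Gamma$. Letting $\Gamma\to\infty$ proves the result. ∎

## Appendix E. Proof of Theorem 2

If $\varepsilon n<8$, let $G_0$ be a path. Otherwise, take a 3-regular expander on an even number $\nu\in[\varepsilon n/2,\varepsilon n]$ of vertices. Attach paths of nearly equal lengths to its vertices, so that there are $n$ vertices in all. This graph has $n+\nu/2\le(1+\varepsilon)(n-1)$ edges.

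In both cases, degrees are at most four and the paths have length $O(1/\varepsilon)$. Let $B$ be the incidence matrix of $G_0$. The degree bound, Cauchy–Schwarz along the paths and the expander's spectral gap give
$$c\varepsilon^2\|v\|^2\le\|Bv\|^2\le8\|v\|^2\qquad\text{for }v\perp\mathbf 1. \tag{E.1}$$

Identify $\mathbf 1^\perp$ with $\mathbb R^{n-1}$; restricting rows to this subspace does not increase their norms. Take $r$, $\Psi_r$ and the partition from the proof of Theorem 1 in dimension $n-1$. There are $k\ge(1-\varepsilon/2)(n-1)$ classes, so the number $n'$ of edges of $G_0$ satisfies $n'/k\le(1+\varepsilon)^2\le4$.

Assign classes to these edges cyclically, starting with the smallest class and proceeding in order of size. Compare each pair at the slots of its class. Each slot is used at most four times, and there are at most $(n'/k)|m|$ comparisons.

For each edge $\{i,j\}$, apply Lemma 2 to $f_t=(x_t)_i-(x_t)_j$. Summing gives
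$$x^\top(A_\kappa\otimes B^\top B)x\le c_\varepsilon\big(x^\top(L\otimes B^\top B)x+r\kappa\|C^\circ x\|^2\big).$$
By (E.1), this implies (4.4) on centered signals. Hence $\mathcal R_0(C^\circ)\le c_\varepsilon\Psi_r$. A change of variables gives $\rho(\sqrt2\,C)\ge\rho(C)/2$. Proposition 1 and (4.5), in dimension $n-1$, therefore give $\mathcal R_0(\sqrt2\,C)\gtrsim\varepsilon^4\Psi_r$. ∎

## References

- E. Araya, E. Karlé and H. Tyagi (2023). Dynamic ranking and translation synchronization. *Information and Inference*. arXiv:2207.01455.
- N. Bansal and Y. Xu (2026). Hardness of A/E-design under partition constraints. arXiv:2608.05468.
- F. Barthe (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134.
- A. Brown, A. Laddha and M. Singh (2024). Maximizing the minimum eigenvalue in constant dimension. arXiv:2401.14317.
- S. Chen, R. Varma, A. Singh and J. Kovačević (2016). Signal recovery on graphs: fundamental limits of sampling strategies. arXiv:1512.05405.
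- M. Dolbeault, D. Krieg and M. Ullrich (2023). A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.* 63.
- D. Freeman and D. Speegle (2019). The discretization problem for continuous frames. *Adv. Math.* 345.
- N. Harvey (2015). A note on the discrepancy of matrices with bounded row and column sums. *Discrete Math.* 338. Numbering as in arXiv:1307.2159.
- R. Ikura, J. Hara, H. Higashi and Y. Tanaka (2026). Dynamic sensor scheduling based on node partitioning of graphs. arXiv:2602.19561.
- A. Jadbabaie, A. Saberi and S. Sra (2026). Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time. arXiv:2609.23855.
- A. Juditsky and A. Nemirovski (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* 46.
- R. Kyng, K. Luh and Z. Song (2020). Four deviations suffice for rank 1 matrices. *Adv. Math.* 375. Numbering as in arXiv:1901.06731.
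- A. Marcus, D. Spielman and N. Srivastava (2015). Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182.
- R. Pathak, M. Wainwright and L. Xiao (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.* 52.
- G. Puy, N. Tremblay, R. Gribonval and P. Vandergheynst (2018). Random sampling of bandlimited signals on graphs. *Appl. Comput. Harmon. Anal.* 44.
- V. Sadhanala, Y.-X. Wang and R. Tibshirani (2016). Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. *NeurIPS*.
- N. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran and M. Wainwright (2016). Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *J. Mach. Learn. Res.* 17.
- H. Tyagi (2025). Joint estimation of smooth graph signals from partial linear measurements. arXiv:2505.23240.
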